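# Safeguarded Conjugate Gradient Methods without the Projection Step: A Complexity Transition at μ = 2 for Strongly Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient method of Fang, Wang, and Ding keeps the memory term of its direction below $1/\mu$ times the residual norm, where $\mu>1$, and ends each iteration with a hyperplane projection. We ask what is lost when the projection is deleted. For two-term conjugate gradient iterations with this safeguard, we determine the best possible worst-case iteration count on unconstrained, strongly monotone, Lipschitz equations of arbitrary dimension. For fixed $\mu$, large condition number $\kappa$, and relative error $\varepsilon$, the count has order $\kappa\ln(1/\varepsilon)$ if $\mu<2$ and order $\kappa^{4/3}\ln(1/\varepsilon)$ if $\mu=2$. It is asymptotic to $2(1-2/\mu)\kappa^2\ln(1/\varepsilon)$ if $\mu>2$. The lower bounds hold for all safeguarded parameters and all step sizes. Explicit methods match them, given the monotonicity and Lipschitz constants. We also show that some safeguarded iteration solves every solvable continuous monotone equation if and only if $\mu<2$.

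## 1. Introduction

We are concerned with the equation

$$H(t)=0,\qquad t\in\mathscr C, \tag{1}$$

where $\mathscr C\subseteq\mathbb R^n$ is closed and convex, and $H:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, so that $(H(t)-H(t'))^T(t-t')\ge0$ for all $t,t'$. Optimality conditions of unconstrained convex minimization and convex–concave saddle problems have this form. We take $\mathscr C=\mathbb R^n$ and return to general $\mathscr C$ in Remark 3.

Most conjugate gradient methods for (1) follow Solodov and Svaiter [1]. The search direction supplies only a trial point, and the iterate is then projected onto a hyperplane through that point. Zhou et al. [2] used a convex combination of two truncated conjugate gradient parameters in this scheme. Fang et al. [3] introduced another combination, whose direction lies within $\|H(t_k)\|/\mu$ of $-H(t_k)$. Their algorithm has two constants that look unrelated: the safeguard $\mu>1$ and the relaxation factor $m\in(0,2)$ of the projection. Their convergence theorem is the same for every $\mu>1$, and their experiments use $\mu=3$. Recent methods [4, 5] also retain the projection.

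Without the projection, a conjugate gradient method is a momentum method with variable coefficients. For strongly monotone Lipschitz maps with condition number $\kappa$, the iteration without momentum needs order $\kappa^2$ steps to halve the error. The extragradient method needs order $\kappa$ [6, 7], which is optimal [8]. Gidel et al. [9] proposed negative momentum. Zhang and Wang [10] showed that its best local complexity with constant coefficients has order $\kappa^{3/2}$, and Zhang et al. [11] obtained that order globally. Shugart and Altschuler [12] made gradient descent–ascent converge by giving the two players different, sometimes negative, step sizes. Vasin et al. [13] showed that gradient descent–ascent on strongly monotone saddle problems tolerates arbitrary relative errors of size $1/\mu$ exactly when $\kappa<\mu$. These results do not determine what variable coefficients can achieve under a safeguard.

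In this paper, we ask how fast a two-term conjugate gradient iteration with the safeguard of [3] can be without the projection. For fixed $\mu$ and $\kappa\to\infty$, the optimal worst-case number of iterations needed to reduce the error by a factor $\varepsilon\le1/2$ turns out to be

$$
\ln\frac1\varepsilon\times
\begin{cases}
\Theta(\kappa), & 1<\mu<2,\\
\Theta(\kappa^{4/3}), & \mu=2,\\
(2+o(1))(1-2/\mu)\,\kappa^2, & \mu>2.
\end{cases}
$$

The reason is that $\mu$ and $m$ play the same role. When the previous direction is still a descent direction, a conjugate gradient step with a negative parameter conceals a hyperplane projection with relaxation factor at least $\mu$.

To our knowledge, this transition and the lower bounds for $\mu\ge2$ are new. Some ingredients are not. Algorithm 1 below is an extragradient method with two different step sizes, an idea used in [14]; the safeguard forces the extrapolation step to be the shorter one. The exponent $4/3$ is familiar from the stability condition of second-order Runge–Kutta schemes for transport problems [15]. The lower bound of order $\kappa$ is classical, and we include its short proof for completeness.

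Section 2 exhibits the hidden projection and states two algorithms. Section 3 proves the complexity theorem, treats maps that are only monotone, and determines when all safeguarded parameters give convergence. Section 4 evaluates the bounds, and Section 5 concludes.

## 2. Motivation and Algorithm

Write $H_k=H(t_k)$. A two-term conjugate gradient iteration has the form

$$t_{k+1}=t_k+\alpha_kd_k,\qquad d_0=-H_0,\qquad d_k=-H_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$

The parameter of Fang et al. [3] is

$$\beta_k^{\rm WF}=(1-\varphi_k)\frac{H_k^Tw_{k-1}}{\max\{\|H_{k-1}\|^2,\ \mu\|d_{k-1}\|\|w_{k-1}\|\}}+\varphi_k\frac{\|H_k\|^2}{\mu(\|d_{k-1}\|^2+\|H_k\|^2)}, \tag{3}$$

where $w_{k-1}$ is a modified residual difference and $\varphi_k\in[0,1]$. Whatever $w_{k-1}$ and $\varphi_k$ are, this parameter satisfies

$$|\beta_k|\,\|d_{k-1}\|\le\frac{\|H_k\|}{\mu}. \tag{4}$$

Inequality (4) gives the sufficient descent and trust region properties

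$$H_k^Td_k\le-\Big(1-\frac1\mu\Big)\|H_k\|^2,\qquad \Big(1-\frac1\mu\Big)\|H_k\|\le\|d_k\|\le\Big(1+\frac1\mu\Big)\|H_k\|. \tag{5}$$

In [3], the point $r_k=t_k+\alpha_kd_k$ is only a trial point. For $\mathscr C=\mathbb R^n$, the next iterate is

$$t_{k+1}=t_k-m\,\xi_kH(r_k),\qquad \xi_k=\frac{H(r_k)^T(t_k-r_k)}{\|H(r_k)\|^2}. \tag{6}$$

We delete (6). A **$\mu$-safeguarded iteration** is any sequence satisfying (2) and (4), with arbitrary real step sizes $\alpha_k$. It stops if $H_k=0$. Throughout, $\mu>1$.

We use the angles $\chi_k=\angle(d_{k-1},-H_k)$ and $\psi_k=\angle(d_k,-H_k)$, together with the elementary fact

$$\|v-w\|\le\omega\|w\|,\quad w\ne0,\quad\omega<1\quad\Longrightarrow\quad\angle(v,w)\le\arcsin\omega. \tag{7}$$

In particular, $\psi_k\le\arcsin(1/\mu)$.

Suppose that $\beta_k<0$, and write $\beta_k=-\|H_k\|/(\mu_k\|d_{k-1}\|)$. Then (4) says that $\mu_k\ge\mu$. For $\ell>0$, define a point $x$ on the old search line and a point $x^+$ on the new one by

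$$x=t_k-\ell\frac{d_{k-1}}{\|d_{k-1}\|},\qquad h=\frac{\mu_k\ell}{\|H_k\|},\qquad x^+=t_k+hd_k. \tag{8}$$

Since $h\beta_kd_{k-1}=x-t_k$, we have $x^+=x-hH_k$. Also $H_k^T(x-t_k)=\ell\|H_k\|\cos\chi_k$. Hence, if $\chi_k<\pi/2$,

$$x^+=x-m_k\frac{H_k^T(x-t_k)}{\|H_k\|^2}H_k,\qquad m_k=\frac{\mu_k}{\cos\chi_k}\ge\mu. \tag{9}$$

This is the projection (6), applied to $x$ with trial point $t_k$. Its relaxation factor can lie in $(0,2)$ only if $\mu<2$. Formula (9) suggests taking the most negative parameter allowed by (4). The first algorithm does so at every second step.

**Algorithm 1.**

*Step 0.* Choose $t_0\in\mathbb R^n$ and $\mu>1$. Set $k=0$.

*Step 1.* If $H_k=0$, stop. Set $d_k=-H_k$, choose $\alpha_k>0$, and set $t_{k+1}=t_k+\alpha_kd_k$.

*Step 2.* If $H_{k+1}=0$, stop. Compute $d_{k+1}$ and $t_{k+2}$ from (2) with
$$\beta_{k+1}=-\frac{\|H_{k+1}\|}{\mu\|d_k\|},\qquad\alpha_{k+1}=\frac{\alpha_k}{|\beta_{k+1}|}.$$

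*Step 3.* Replace $k$ by $k+2$ and return to Step 1.

The step size in Step 1 will be either constant or given by a line search. For the line search, let $\mu<2$, $\sigma\in(\mu/2,1)$, $a>0$, and $\rho\in(0,1)$. Then $\alpha_k$ is the largest $\alpha\in\{a\rho^i:i=0,1,\dots\}$ such that

$$H(t_k-\alpha H_k)^TH_k\ge\sigma\|H(t_k-\alpha H_k)\|\,\|H_k\|. \tag{10}$$

The second algorithm uses the negative parameter at every step. It gives the sharp leading constant for $\mu>2$.

**Algorithm 2.**

*Step 0.* Choose $t_0\in\mathbb R^n$, $\mu>2$, and $\gamma>0$. Set $\ell_0=0$ and $k=0$.

*Step 1.* If $H_k=0$, stop. Compute $d_k$ from (2), with $\beta_k=-\|H_k\|/(\mu\|d_{k-1}\|)$ when $k\ge1$.

*Step 2.* Set
$$\ell_{k+1}=\gamma\|H_k\|,\qquad\alpha_k=\frac{\mu\ell_k}{\|H_k\|}+\frac{\ell_{k+1}}{\|d_k\|},\qquad t_{k+1}=t_k+\alpha_kd_k.$$

*Step 3.* Replace $k$ by $k+1$ and return to Step 1.

Both algorithms generate $\mu$-safeguarded iterations with positive step sizes. Apart from line search trials, they evaluate $H$ once at each iterate.

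## 3. Convergence Analysis

Each convergence result below uses one of the following assumptions.

**(H3.1)** $H$ is continuous and monotone on $\mathbb R^n$ and has a zero.

**(H3.2)** There are constants $0<\eta\le L$ such that, for all $t,t'\in\mathbb R^n$,
$$(H(t)-H(t'))^T(t-t')\ge\eta\|t-t'\|^2,\qquad\|H(t)-H(t')\|\le L\|t-t'\|.$$

Under (H3.2), $H$ has a unique zero $t^*$. We put $\kappa=L/\eta$ and

$$K=\begin{cases}\min\{\kappa^{4/3},\ \kappa/\sqrt{2-\mu}\},&1<\mu<2,\\ \max\{\kappa^{4/3},\ (1-2/\mu)\kappa^2\},&\mu\ge2.\end{cases} \tag{11}$$

The first lemma measures the progress of the hidden projection.

**Lemma 1.** *With the notation (8), every $z\in\mathbb R^n$ satisfies*

$$\|x^+-z\|^2=\|x-z\|^2-2hH_k^T(t_k-z)+\mu_k(\mu_k-2\cos\chi_k)\ell^2. \tag{12}$$

*Proof.* Expand $\|x-z-hH_k\|^2$. Then use $H_k^T(x-z)=H_k^T(t_k-z)+\ell\|H_k\|\cos\chi_k$ and $h\|H_k\|=\mu_k\ell$. □

The next two lemmas give the upper bounds.

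**Lemma 2.** *Let (H3.2) hold, and take $\alpha_k=1/(5\mu\eta K)$ in Step 1 of Algorithm 1. Then, for even $k$ with $H_k\neq0$,*
$$\|t_{k+2}-t^*\|^2\le\Big(1-\frac1{10K}\Big)\|t_k-t^*\|^2.$$

*Proof.* Put $R=\|t_k-t^*\|$ and $g=L\alpha_k=\kappa/(5\mu K)$. Since $K\ge\kappa$, we have $g\le1/5$. The Lipschitz condition gives $\|H_{k+1}-H_k\|\le g\|H_k\|$. Hence $H_{k+1}\ne0$, and $\cos\chi_{k+1}\ge1-g^2$ by (7).

Apply (8) at index $k+1$ with $\ell=\alpha_k\|H_k\|\le gR$. Then $x=t_k$, $h=\alpha_{k+1}$, and $x^+=t_{k+2}$. Moreover, $h\ge\mu\alpha_k/(1+g)$ and $\|t_{k+1}-t^*\|\ge(1-g)R$. Strong monotonicity yields
$$2hH_{k+1}^T(t_{k+1}-t^*)\ge\frac{2(1-g)^2}{1+g}\,\frac{\mu g}{\kappa}R^2\ge\frac{\mu g}{\kappa}R^2.$$
Writing $(\cdot)_+$ for the positive part, we obtain from Lemma 1

$$\|t_{k+2}-t^*\|^2\le\Big(1-\mu g\Big[\frac1\kappa-g(\mu-2+2g^2)_+\Big]\Big)R^2. \tag{13}$$

If $\mu<2$ and $K=\kappa/\sqrt{2-\mu}$, then $2g^2\le2-\mu$, and the positive part vanishes. In all other cases $K\ge\kappa^{4/3}$ and $K\ge(1-2/\mu)\kappa^2$. These inequalities give $2g^3\le2/(125\kappa)$ and $g(\mu-2)\le1/(5\kappa)$. The square bracket in (13) is therefore always at least $1/(2\kappa)$. Finally, $\mu g/(2\kappa)=1/(10K)$. □

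**Lemma 3.** *Fix $\mu>2$, let (H3.2) hold, and take $\gamma=1/((\mu-2)\kappa L)$ in Algorithm 2. There are constants $C$ and $\kappa_0$, depending only on $\mu$, such that for $\kappa\ge\kappa_0$ and $k\ge1$,*
$$\|t_k-t^*\|^2\le\Big(1+\frac C\kappa\Big)\Big(1-\frac{1-C/\kappa}{(1-2/\mu)\kappa^2}\Big)^{k-1}\|t_0-t^*\|^2.$$

*Proof.* Assume $H_0\ne0$. Put $g=\gamma L$ and $\omega=(2\mu+3)g$, and take $\kappa$ so large that $\omega\le1/2$. We first show by induction that

$$\|H_{k+1}-H_k\|\le\omega\|H_k\|. \tag{14}$$

We have $\ell_k\le2\gamma\|H_k\|$, trivially for $k=0$ and by (14) at index $k-1$ otherwise. By (5),
$$\|t_{k+1}-t_k\|\le(\mu+1)\ell_k+\ell_{k+1}\le(2\mu+3)\gamma\|H_k\|.$$
This proves (14). In particular, no $H_k$ vanishes.

By (7), both $\psi_k$ and $\angle(H_k,H_{k+1})$ are at most $\pi/6$. Thus $\chi_{k+1}\le\pi/3$ and $\sin\chi_{k+1}\le\sin\psi_k+\omega$. For $k\ge1$, the component of $d_k$ orthogonal to $H_k$ has length
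$$\|d_k\|\sin\psi_k=\frac{\|H_k\|}{\mu}\sin\chi_k,$$
so (5) gives $\sin\psi_k\le\sin\chi_k/(\mu-1)$. Since $\psi_0=0$, induction yields
$$\sin\chi_k\le\frac{\mu-1}{\mu-2}\,\omega\qquad(k\ge1).$$

For $k\ge1$, set $x_k=t_k-\ell_kd_{k-1}/\|d_{k-1}\|$ and $h_k=\mu\ell_k/\|H_k\|$. The formula for $\alpha_k$ gives $x_1=t_0$ and $x_{k+1}=t_k+h_kd_k$. Hence $(x_k,x_{k+1})$ is the pair $(x,x^+)$ in (8).

The estimates above imply, with constants depending only on $\mu$,
$$\cos\chi_k=1-O(\kappa^{-2}),\qquad h_k=(1+O(\kappa^{-1}))\mu\gamma,\qquad\ell_k\le(1+O(\kappa^{-1}))\,g\|t_k-t^*\|.$$
The last estimate also gives $\|x_k-t^*\|=(1+O(\kappa^{-1}))\|t_k-t^*\|$. By Lemma 1,
$$\|x_{k+1}-t^*\|^2\le\Big(1-\frac{2\mu g}{\kappa}+\mu(\mu-2)g^2+O(\kappa^{-3})\Big)\|x_k-t^*\|^2.$$
For $g=1/((\mu-2)\kappa)$, the factor equals $1-1/((1-2/\mu)\kappa^2)+O(\kappa^{-3})$. Iterate this inequality and pass from $x_k$ back to $t_k$. □

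For the lower bounds, let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$, and consider

$$H(t)=\eta t+\sqrt{L^2-\eta^2}\,Jt. \tag{15}$$

This map satisfies (H3.2) with $t^*=0$. To cover all step sizes at once, we follow the distance from the solution to the whole search line. That distance does not change during a step, and the safeguard limits its decrease at each change of direction.

**Lemma 4.** *For the map (15) and $t_0\ne0$, every $\mu$-safeguarded iteration satisfies*
$$\|t_k\|^2\ge(1+F)^{-k}\|t_0\|^2\qquad(k\ge0)$$
*in each of the following cases:*

*(a) $(1-2/\mu)\kappa^2>1$ and $F=1/((1-2/\mu)\kappa^2-1)$;*

*(b) $\mu\ge2-u^2$ for some $u$ with $\kappa^{-1/3}\le u\le1/2$, and $F=36u^4$.*

*Proof.* Decreasing $\mu$ weakens (4), so in case (b) we may assume $\mu=2-u^2$. Put $\tau=1/\kappa$ and $\bar\mu=\mu\sqrt{1-\tau^2}$. In case (a), $\bar\mu\ge\mu(1-\tau^2)>2$. In case (b),

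$$\bar\mu\ge(2-u^2)(1-u^6)\ge2-\tfrac98u^2\ge\tfrac{55}{32},\qquad\mu\tau\le2u^3. \tag{16}$$

Let $p_k$ be the distance from $0$ to the line $t_k+\mathbb Rd_k$. As the line with index $-1$, take $t_0+\mathbb RJt_0$, so that $p_{-1}=\|t_0\|$.

Suppose that $t_k\ne0$, and use the orthonormal basis $e=-Jt_k/\|t_k\|$, $f=t_k/\|t_k\|$. Line $k-1$ passes through $t_k$ and has a unit direction vector $ce+sf$ with $c\ge0$. Thus $p_{k-1}=c\|t_k\|$. By (2) and (4),
$$\frac{d_k}{\|H_k\|}=\big(\sqrt{1-\tau^2}+bc\big)e+(bs-\tau)f,\qquad|b|\le\frac1\mu,$$
where $b=0$ if $k=0$. The coefficient of $e$ is positive because $\bar\mu>1$. Hence $p_k>0$ and $t_{k+1}\ne0$. Moreover,
$$\frac{p_{k-1}^2}{p_k^2}=c^2+c^2\Big(\frac{bs-\tau}{\sqrt{1-\tau^2}+bc}\Big)^2\le1+E,$$
where
$$E=r^2(|s|+\mu\tau)^2-s^2,\qquad r=\frac{c}{\bar\mu-c}.$$
Since $\|t_k\|\ge p_{k-1}$, it suffices to prove $E\le F$.

If $\bar\mu>2c$, then $r<1$. Maximizing $r^2(y+\mu\tau)^2-y^2$ over real $y$, with $r$ fixed, gives

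$$E\le\frac{r^2\mu^2\tau^2}{1-r^2}=\frac{c^2\mu^2\tau^2}{\bar\mu(\bar\mu-2c)}. \tag{17}$$

(a) Inequality (17) always applies, and it gives $E\le\tau^2/(1-\tau^2-2/\mu)=F$.

(b) If $|s|\ge2u$, then $2c\le2-s^2\le2-4u^2$. By (16), $\bar\mu-2c\ge23u^2/8$, and (17) gives $E\le u^4$.

If $|s|<2u$, then $r\le r_0:=(1-9u^2/8)^{-1}$. Here $r_0^2\le2$ and $r_0^2-1\le9u^2/2$. Therefore
$$E\le(r_0^2-1)s^2+r_0^2\big(2|s|\mu\tau+\mu^2\tau^2\big)\le18u^4+2(8u^4+4u^6)\le36u^4.\qquad\square$$

We can now state the main result. Let $N_\mu(\kappa,\varepsilon)$ be the least integer $N$ with the following property. For every dimension, every map satisfying (H3.2) with $L/\eta=\kappa$, and every $t_0$, some $\mu$-safeguarded iteration achieves $\|t_k-t^*\|\le\varepsilon\|t_0-t^*\|$ for some $k\le N$.

In this definition, $\alpha_k$ and $\beta_k$ may depend on complete knowledge of $H$. A lower bound on $N_\mu$ therefore applies to every safeguarded formula and every line search.

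**Theorem 1.** *Let $\kappa\ge8$, $0<\varepsilon\le1/2$, and $\Lambda=\ln(1/\varepsilon)$. Let $K$ be given by (11).*

*(i) If $1<\mu<2$, then*
$$\tfrac12(\kappa-1)\Lambda\le N_\mu(\kappa,\varepsilon)\le41K\Lambda.$$
*If also $\mu\ge7/4$, then $N_\mu(\kappa,\varepsilon)\ge\frac1{18}\min\{\kappa^{4/3},(2-\mu)^{-2}\}\Lambda$.*

*(ii) If $\mu\ge2$, then*
$$\tfrac1{18}K\Lambda\le N_\mu(\kappa,\varepsilon)\le41K\Lambda.$$

*(iii) For fixed $\mu>2$, as $\kappa\to\infty$ and uniformly in $\varepsilon$,*
$$N_\mu(\kappa,\varepsilon)=\big(2+O(\kappa^{-1})\big)\Big(1-\frac2\mu\Big)\kappa^2\Lambda.$$

*Algorithm 1 achieves the upper bounds in (i) and (ii), and Algorithm 2 achieves the one in (iii), with the parameters of Lemmas 2 and 3.*

*Proof.* Lemma 2 gives $N_\mu\le2\lceil20K\Lambda\rceil\le41K\Lambda$. Lemma 3 gives the upper bound in (iii).

Whenever Lemma 4 applies, $N_\mu\ge2\Lambda/\ln(1+F)\ge2\Lambda/F$. Case (a) yields

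$$N_\mu\ge2\big((1-2/\mu)\kappa^2-1\big)\Lambda. \tag{18}$$

This completes (iii). It also proves the lower bound in (ii) when $K=(1-2/\mu)\kappa^2$, because $K\ge16$. Case (b), with $u=\max\{\kappa^{-1/3},\sqrt{(2-\mu)_+}\}$, proves the rest of (ii) and the second assertion of (i).

For the remaining bound we use a standard chain example; compare [8]. Let $S$ be the shift on $\mathbb R^n$ given by $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. Set
$$H(t)=\frac{L+\eta}2(t-e_1)-\frac{L-\eta}2St.$$
Since $\|S\|\le1$, assumption (H3.2) holds. The zero has coordinates $t_i^*=q^{i-1}$, where $q=(\kappa-1)/(\kappa+1)$. From $t_0=0$, any iteration (2) has $t_k\in\operatorname{span}\{e_1,\dots,e_k\}$. Thus, for $k<n$,
$$\frac{\|t_k-t^*\|^2}{\|t_0-t^*\|^2}\ge\frac{q^{2k}-q^{2n}}{1-q^{2n}}.$$
Letting $n\to\infty$ gives $N_\mu\ge\Lambda/\ln(1/q)\ge(\kappa-1)\Lambda/2$. □

Theorem 1 also determines the width of the transition. If $\mu$ varies with $\kappa\to\infty$, then $N_\mu$ has order $\kappa^{4/3}\Lambda$ exactly when $|\mu-2|=O(\kappa^{-2/3})$.

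Without strong monotonicity, the same threshold separates convergence from failure. The negative part of the next theorem needs only the descent inequality in (5).

**Theorem 2.** *(i) Let $1<\mu<2$ and let (H3.1) hold. Algorithm 1 with line search (10) is well defined, and it either stops at a zero of $H$ or converges to one.*

*(ii) Let $H(t)=At+v$ with $A^T=-A$. Every iteration (2) satisfying $H_k^Td_k\le-\frac12\|H_k\|^2$ for all $k$ has $\|H_k\|\ge\|H_0\|$ for all $k$, whatever the real step sizes are. This includes all $\mu$-safeguarded iterations with $\mu\ge2$.*

*Proof.* (i) Suppose $H(\bar t)\ne0$. By continuity, there is $\bar\alpha>0$ such that (10) holds whenever $0<\alpha\le\bar\alpha$ and $t_k$ is close enough to $\bar t$. Hence the line search terminates, and $\alpha_k\ge\min\{a,\rho\bar\alpha\}$ for $t_k$ near $\bar t$.

Assume that the algorithm does not stop. For even $k$, inequality (10) says that $\cos\chi_{k+1}\ge\sigma$. Apply Lemma 1 as in the proof of Lemma 2. By monotonicity, every zero $z$ satisfies

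$$\|t_{k+2}-z\|^2\le\|t_k-z\|^2-\mu(2\sigma-\mu)\alpha_k^2\|H_k\|^2. \tag{19}$$

Thus the even iterates are bounded, and $\alpha_k\|H_k\|\to0$ along even $k$. By the first paragraph, any cluster point $\bar t$ of the even iterates is a zero. Taking $z=\bar t$ in (19) shows that the even iterates converge to $\bar t$. So do the odd ones, because $\|t_{k+1}-t_k\|=\alpha_k\|H_k\|$ for even $k$.

(ii) Assume $H_0\ne0$, and put $P_k=-H_k^Td_k/\|d_k\|=\|H_k\|\cos\psi_k$. Then $P_0=\|H_0\|$. Suppose that $P_{k-1}>0$. Skew symmetry gives $H_k^Td_{k-1}=H_{k-1}^Td_{k-1}$. Hence $H_k\ne0$, $\chi_k<\pi/2$, and $P_{k-1}=\|H_k\|\cos\chi_k$.

Write $\beta_kd_{k-1}=-yH_k+w$ with $y\in\mathbb R$ and $w\perp H_k$. Then
$$\|w\|=|y|\,\|H_k\|\tan\chi_k,\qquad d_k=-(1+y)H_k+w.$$
The descent condition means $y\ge-1/2$, and so
$$\tan\psi_k=\frac{|y|}{1+y}\tan\chi_k\le\tan\chi_k.$$
Therefore $\|H_k\|\ge P_k\ge P_{k-1}$, and induction completes the proof. □

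So far we have considered the best choice of $\beta_k$. For the worst choice, large values of $\mu$ are the favorable ones. Define

$$\kappa^*(\mu)=\begin{cases}\mu,&1<\mu\le\sqrt2,\\ 2/\sqrt{4-\mu^2},&\sqrt2\le\mu<2,\\ \infty,&\mu\ge2.\end{cases}$$

For $\mu>\sqrt2$, this exceeds the threshold $\mu$ found in [13] for arbitrary relative errors of the same size.

**Theorem 3.** *(i) Let (H3.2) hold with $\kappa<\kappa^*(\mu)$. There are $\bar a,\zeta>0$, depending only on $\mu$ and $\kappa$, such that every $\mu$-safeguarded iteration with $0<\alpha_k\le\bar a/L$ for all $k$ satisfies*

$$\|t_{k+1}-t^*\|^2\le\big(1-\zeta(1-1/\mu)\eta\alpha_k\big)\|t_k-t^*\|^2. \tag{20}$$

*(ii) If $\kappa>\kappa^*(\mu)$, then for every $a>0$ there is a $\mu$-safeguarded iteration for the map (15) with $0<\inf_k\alpha_k\le\sup_k\alpha_k\le a$ and $\|t_k\|\to\infty$.*

*Proof.* Put $\theta=\arccos(1/\kappa)$ and $\psi^*=\arcsin(1/\kappa^*(\mu))$. In the three ranges of $\mu$, the angle $\psi^*$ equals $\arcsin(1/\mu)$, $\arccos(\mu/2)$, and $0$, respectively.

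(i) Choose $\psi$ with $\psi^*<\psi<\pi/2-\theta$. Put $\zeta=\kappa\cos(\theta+\psi)$, and require $2\bar a\le\zeta/\kappa$. We claim that $\psi_k\le\psi$ for all $k$ if $\bar a$ is small enough. For $\mu\le\sqrt2$, this follows from (7).

For $\mu>\sqrt2$, we have $\psi_k<\pi/4$. Put $\omega=\sin\psi\,(\mu-2\cos\psi)>0$, and require also $\arcsin(2\bar a)\le\omega$. By (5) and (7), $\angle(H_{k-1},H_k)\le\omega$.

Suppose that $k$ is the first index with $\psi_k>\psi$. Then $k\ge1$ and $\angle(d_{k-1},d_k)\le2\psi_k+\omega$. Take components orthogonal to $d_k$ in the equation $d_k=-H_k+\beta_kd_{k-1}$. With (4), this gives
$$\mu\sin\psi_k\le\sin\angle(d_{k-1},d_k)\le\sin2\psi_k+\omega.$$
Thus $\sin\psi_k\,(\mu-2\cos\psi_k)\le\omega$, which contradicts $\psi_k>\psi$. The claim follows.

Let $R=\|t_k-t^*\|$ and $\vartheta=\angle(H_k,t_k-t^*)$. By (H3.2), $\vartheta\le\theta$. Hence
$$\cos\angle(d_k,t^*-t_k)\ge\cos(\vartheta+\psi)\ge\cos\vartheta\,(\cos\psi-\tan\theta\sin\psi)=\zeta\cos\vartheta.$$
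Also $\alpha_k\|d_k\|\le2\bar aR\le\zeta R\cos\vartheta$. It follows that
$$\|t_{k+1}-t^*\|^2\le R^2-\zeta\alpha_k\|d_k\|R\cos\vartheta\le R^2-\zeta\alpha_k(1-1/\mu)H_k^T(t_k-t^*),$$
which proves (20).

(ii) Here $\mu<2$, and $\psi:=\pi/2-\theta$ lies in $(0,\psi^*)$. Identify $\mathbb R^2$ with $\mathbb C$, so that $H(t)=Le^{i\theta}t$. Take $t_0\neq0$ and write $d_k=-H_kz_k$. The iteration becomes $z_0=1$ and
$$t_{k+1}=t_k(1-\alpha_kLe^{i\theta}z_k),\qquad z_{k+1}=1+b_ke^{i(\arg z_k+\omega_k)},$$
where $\omega_k=-\arg(1-\alpha_kLe^{i\theta}z_k)$ and we may choose any $b_k\in[-1/\mu,1/\mu]$. For $2L\alpha_k<1$, we have $|\omega_k|\le\arcsin(2L\alpha_k)$.

For $0<|\chi|<\pi/2$, write $\chi\rightsquigarrow\chi'$ if $\chi'=\arg(1+be^{i\chi})$ for some $|b|<1/\mu$. The possible values of $\chi'$ form an open interval containing $0$, whose endpoints depend continuously on $\chi$. The endpoint whose sign is opposite to that of $\chi$ has absolute value $G(|\chi|)$, where
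$$G(\chi)=\arctan\frac{\sin\chi}{\mu-\cos\chi}.$$
We have $G(\chi)>\chi$ for $0<\chi<\arccos(\mu/2)$, and $G(\chi)/\chi\to1/(\mu-1)>1$ as $\chi\to0$.

Choose $\bar\chi\in(0,\arccos(\mu/2))$ with $G(\bar\chi)>\psi$. For $\mu\ge\sqrt2$, take $\bar\chi=\psi$. For $\mu<\sqrt2$, take $\bar\chi=\arccos(1/\mu)$, for which $G(\bar\chi)=\psi^*$. There is $q>1$ with $G(\chi)>q\chi$ on $(0,\bar\chi]$. The angles $\lambda_j=-\bar\chi(-q)^{-j}$ then satisfy
$$\lambda_j\rightsquigarrow\lambda_{j-1}\rightsquigarrow\cdots\rightsquigarrow\lambda_0\rightsquigarrow\psi.$$

Choose $\alpha_0\in(0,a]$ with $2L\alpha_0<1$. Then $0<|\omega_0|<\pi/2$. Fix $j$ so large that $\omega_0\rightsquigarrow\lambda_j$ and $\psi\rightsquigarrow\lambda_j$. Each of these finitely many relations persists under a small change of its first angle. Hence there is $a_1\in(0,a]$, with $2La_1<1$, such that for any subsequent step sizes in $(0,a_1]$ we can make $\arg z_1,\arg z_2,\dots$ run periodically through $\lambda_j,\dots,\lambda_0,\psi$.

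Use the step size $a_1$ at the last position of each period, and a step size $a_2\le a_1$ at the other positions. When $\arg z_k=\psi$, the number $e^{i\theta}z_k$ is purely imaginary. Since $1-1/\mu\le|z_k|\le2$, one period multiplies $|t_k|^2$ by at least
$$\big(1+a_1^2L^2(1-1/\mu)^2\big)(1-2La_2)^{2j+2}.$$
This factor exceeds $1$ for small $a_2>0$, so $|t_k|\to\infty$. □

**Remark 1 (the value of the projection).** Take $\mu=3$, as in [3]. By (18), the direction (3) without projection needs at least $2(\kappa^2/3-1)\Lambda$ iterations on the map (15), under any line search. This order is attained. In the proof of Theorem 3(i), take $\sin\psi=1/(2\kappa)$, which gives $\zeta\ge1/2$ and permits $\bar a=1/(8\kappa)$. With $\alpha_k=\bar a/L$, the factor in (20) is at most $1-1/(24\kappa^2)$.

With the projection (6), order $\kappa$ is available for every $\mu>1$. Use the fixed trial step $\alpha_k=(1-1/\mu)/(8L)$. Then (5) and (H3.2) give
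$$-H(r_k)^Td_k\ge\tfrac12(1-1/\mu)\|H_k\|^2,\qquad\|H(r_k)\|\le\tfrac54\|H_k\|,\qquad\|r_k-t^*\|\ge\tfrac34\|t_k-t^*\|.$$
Hence $\xi_k\ge(1-1/\mu)^2/(25L)$. For $m\in(0,2)$, expanding (6) yields

$$\|t_{k+1}-t^*\|^2\le\|t_k-t^*\|^2-2m\xi_k\eta\|r_k-t^*\|^2\le\Big(1-\frac{9m(1-1/\mu)^2}{200\kappa}\Big)\|t_k-t^*\|^2. \tag{21}$$

**Remark 2 (the origin of the exponent $4/3$).** At $\mu=2$, the descent inequality alone would permit order $\kappa$. In Algorithm 1, take $\alpha_k=1/(5L)$ in Step 1, and replace $\mu$ by $2\cos\chi_{k+1}$ in Step 2. Then $H_{k+1}^Td_{k+1}=-\frac12\|H_{k+1}\|^2$, and the last term of (12) vanishes. The proof of Lemma 2 gives the factor $1-1/(5\kappa)$. The norm safeguard (4) forbids this choice whenever $\chi_{k+1}>0$.

**Remark 3 (constraints).** Suppose that (1) has a solution $t^*$ in a general set $\mathscr C$. Let $P_{\mathscr C}$ be the projection onto $\mathscr C$, and put $\widetilde H(t)=H(t)+\lambda(t-P_{\mathscr C}[t])$ with $\lambda>0$. This map is continuous and monotone, and
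$$\widetilde H(t)^T(t-t^*)\ge\lambda\|t-P_{\mathscr C}[t]\|^2.$$
Its zeros are therefore exactly the solutions of (1). Under (H3.2), the choice $\lambda=L$ gives condition number at most $2\kappa$. The convergence results above thus apply to $\widetilde H$, although the iterates need not lie in $\mathscr C$.

## 4. Numerical Results

Table 1 evaluates the bounds of Theorem 1, (18), and (21). Its entries are proved worst-case bounds, rounded outward; no computational experiment is reported. The last row uses the values $\mu=3$ and $m=1.5$ of [3], with the fixed trial step of Remark 1.

Table 1: Bounds on the number of iterations divided by $\ln(1/\varepsilon)$.

| Method | $\kappa=10^3$ | $\kappa=10^6$ |
|---|---|---|
| Best without projection, $\mu=1.5$ | $4.9\times10^2$ to $5.8\times10^4$ | $4.9\times10^5$ to $5.8\times10^7$ |
| Best without projection, $\mu=2$ | $5.5\times10^2$ to $4.1\times10^5$ | $5.5\times10^6$ to $4.1\times10^9$ |
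| Best without projection, $\mu=3$ | $6.6\times10^5$ to $1.4\times10^7$ | $6.6\times10^{11}$ to $1.4\times10^{13}$ |
| With projection, $\mu=3$ | at most $6.7\times10^4$ | at most $6.7\times10^7$ |

Already at $\kappa=10^3$, the guarantee for Algorithm 1 with $\mu=1.5$ is more than ten times smaller than the lower bound for all unprojected iterations with $\mu=3$.

## 5. Conclusion

The safeguard constant of a two-term conjugate gradient method bounds from below the relaxation factor of a hidden hyperplane projection. For strongly monotone Lipschitz equations and fixed $\mu$, deleting the explicit projection leaves the optimal order $\kappa$ attainable when $\mu<2$. The best order rises to $\kappa^{4/3}$ at $\mu=2$ and to $\kappa^2$ for $\mu>2$. In return, $\mu\ge2$ is exactly the range in which all safeguarded parameters converge, for every $\kappa$, with sufficiently short steps bounded away from zero.

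We have not determined the leading constant at $\mu=2$, the sharp dependence on $2-\mu$ below the transition window, or the boundary case $\kappa=\kappa^*(\mu)$ of Theorem 3. The lower bounds concern the two-term form (2) and make no claim about three-term directions.
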